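# One Square Suffices: A Short Proof of Identifiability under a Non-Invertible Generation Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal variables learned from a time series can be interpreted only if the data determine them. Chen et al. (2024) give such a guarantee for generation processes that are invertible only with the help of temporal context. Their proof follows the standard one in nonlinear ICA: it expands cross derivatives and solves a linear system involving second derivatives of the map between true and estimated variables. We replace this calculation by one limit. Sufficiency supplies a combination of scores that is locally the square of one true coordinate. This combination is additive in the estimated coordinates, and the square of a linear form is additive only if the form involves a single variable. The argument needs just one continuous derivative of the mixing and recovery maps. We also examine a premise that the original proof uses but the original statement omits. A counterexample shows that it cannot be dropped. We prove the theorem under a weaker form of it, which is necessary as well as sufficient.

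## 1. Introduction

Videos and other time series are often driven by a few hidden variables that influence one another over time. Nonlinear Independent Component Analysis (ICA) asks when these variables can be recovered. Independence alone is not enough (Hyvärinen & Pajunen, 1999), but temporal structure or auxiliary information can be (Hyvärinen & Morioka, 2017; Hyvärinen et al., 2019; Yao et al., 2022). Theorem 1 of Chen et al. (2024), the basis of the CaRiNG method, extends this line to latent states that can be read only from a window of observations.

However, the usual proof is computational. Its shortest version known to us is that of Hyvärinen et al. (2019). One differentiates a log-density identity twice through the unknown map between the two representations. This gives a linear system in $2n$ unknowns. Half of them are products of Jacobian entries. The other half are second derivatives of the map, which play no part in the conclusion.

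In this paper, we use the sufficiency assumption before changing coordinates. It produces one function that equals $(z_k-a_k)^2$ to second order at a given point $\mathbf a$. Magnifying this function in the estimated coordinates shows that row $k$ of the Jacobian has only one non-zero entry.

One qualification is needed. The proof of Chen et al. treats it as a fact that this Jacobian does not depend on the oldest parent $\mathbf z_{t-r-1}$. This does not follow from their listed assumptions, and without some such premise the intended conclusion is false. Our theorem covers every case of their proof, and indeed every case of their setting in which the conclusion holds.

The **key insights and contributions** are as follows.

- We prove the theorem without a cross-derivative criterion, a second-order chain rule, or a derivative of the Jacobian or its determinant.
- We use only $C^1$ maps and obtain one permutation for all contexts.
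- We show that the unlisted premise can be omitted if the mixing lag or the context length is zero, and for no other pair of lags.

## 2. Problem Setup

### 2.1. Non-invertible Temporal Generative Process

Write $\mathbf z_{t:t-r}=(\mathbf z_t,\dots,\mathbf z_{t-r})$. The latent variables $\mathbf z_t\in\mathbb R^n$ and observations $\mathbf x_t\in\mathbb R^d$ satisfy

$$
\mathbf x_t=\mathbf g(\mathbf z_{t:t-r}),\qquad z_{it}=f_i(\mathbf z_{t-1:t-r-1},\epsilon_{it}),\qquad \mathbf z_t=\mathbf m(\mathbf x_{t:t-\mu}). \tag{1}
$$

The noise terms at time $t$ are independent of each other and of the past. We take $t$ large enough that all lagged variables exist.

An *observationally equivalent estimate* is a second generative model for the same observations, with

$$
\mathbf x_t=\hat{\mathbf g}(\hat{\mathbf z}_{t:t-r}),\qquad \hat{\mathbf z}_t=\hat{\mathbf m}(\mathbf x_{t:t-\mu}), \tag{2}
$$

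and with the same transition lag. Thus the law of $\hat{\mathbf z}_t$ given its past depends only on $\hat{\mathbf z}_{t-1:t-r-1}$, as in Definition 1 and the proof of Theorem 1 of Chen et al. That proof takes $\mathbf g,\mathbf m,\hat{\mathbf g},\hat{\mathbf m}$ to be twice differentiable. We take them to be $C^1$.

### 2.2. Identification of the Latent Causal Processes

Call $\mathbf w=\mathbf z_{t-1:t-\mu-2r-1}$ the *history*. It determines $\hat{\mathbf z}_{t-1:t-r-1}$ and the *context* $\mathbf c=\mathbf x_{t-1:t-\mu-r}$. By Eqs. (1) and (2), we have $\hat{\mathbf z}_t=\phi_{\mathbf w}(\mathbf z_t)$ and $\mathbf z_t=\mathbf h_{\mathbf w}(\hat{\mathbf z}_t)$, where

$$
\phi_{\mathbf w}(\mathbf z)=\hat{\mathbf m}\big(\mathbf g(\mathbf z,\mathbf z_{t-1:t-r}),\mathbf x_{t-1:t-\mu}\big),\qquad
\mathbf h_{\mathbf w}(\mathbf y)=\mathbf m\big(\hat{\mathbf g}(\mathbf y,\hat{\mathbf z}_{t-1:t-r}),\mathbf x_{t-1:t-\mu}\big).
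$$

Both maps are jointly $C^1$ in their argument and $\mathbf w$, and depend on $\mathbf w$ only through $\mathbf c$. Let $\mathbf H=\partial\mathbf h_{\mathbf w}/\partial\mathbf y$.

**Definition 1 (Identifiability Given the Context).** The latent variables are *identified given the context* if there are a permutation $\pi$ and bijections $T_k(\cdot\,;\mathbf c)$ of $\mathbb R$ such that $h_{\mathbf w,k}(\mathbf y)=T_k(y_{\pi(k)};\mathbf c)$ for all $k,\mathbf y,\mathbf w$.

The statement of Chen et al. also lists $\mathbf x_t$ in the context. Read literally, that conclusion is trivial: such a context determines both $\mathbf z_t$ and $\hat{\mathbf z}_t$, so a translation relates them. Their proof uses the past context $\mathbf c$, and Definition 1 is this stronger, intended conclusion.

**Definition 2 (Lag Invariance).** Let $\mathbf w_{\mathbf u}$ be $\mathbf w$ with the entry $\mathbf z_{t-r-1}$ replaced by $\mathbf u$. The estimate is *lag invariant* if, for all $\mathbf w$ and $\mathbf u$, there is a component-wise bijection $R$ of $\mathbb R^n$ with $\phi_{\mathbf w_{\mathbf u}}=R\circ\phi_{\mathbf w}$.

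This condition does not limit how $\phi_{\mathbf w}$ mixes the coordinates. Any map that does not depend on $\mathbf z_{t-r-1}$ satisfies it.

### 2.3. Illustration of the Problem Setup

Suppose each frame keeps a trace of the previous state, so that $\mathbf x_t=\mathbf z_t+N\mathbf z_{t-1}$, where $N\ne0$ and $N^2=0$. One frame does not determine $\mathbf z_t$, but two do: $\mathbf z_t=\mathbf x_t-N\mathbf x_{t-1}$. Here $r=\mu=1$. The context contains $\mathbf x_{t-1}=\mathbf z_{t-1}+N\mathbf z_{t-2}$, which moves with the oldest parent $\mathbf z_{t-2}$. An encoder can react to this movement, so lag invariance is not automatic.

## 3. Identifiability Theory

We first state the theorem and explain the idea of its proof. We then relate lag invariance to the original argument. All proofs are in Appendix A1.

### 3.1. Identifiability under Non-Invertible Generative Process

With $\mathbf z_{t-1:t-r}$ held fixed and suppressed in the notation, put

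$$
\eta(\mathbf z,\mathbf u)=\log p(\mathbf z_t=\mathbf z\mid \mathbf z_{t-1:t-r},\ \mathbf z_{t-r-1}=\mathbf u)=\sum_{k=1}^n\eta_k(z_k,\mathbf u).
$$

**Theorem 1 (Identifiability under Non-invertible Generative Process).** *Consider the process (1) and an observationally equivalent estimate (2). Assume:*

- *(smooth and positive density) $(\mathbf z_t,\mathbf w)$ has a positive density, and the transition density is positive and three times differentiable;*
- *(conditional independence) given $\hat{\mathbf z}_{t-1:t-r-1}$, the vector $\hat{\mathbf z}_t$ has independent components;*
- *(sufficiency) for each $\mathbf z$ and $\mathbf z_{t-1:t-r}$, the vectors*

$$
\mathbf v_l(\mathbf z,\mathbf u)=\Big(\frac{\partial^2\eta_1}{\partial z_1\partial u_l},\dots,\frac{\partial^2\eta_n}{\partial z_n\partial u_l},\ \frac{\partial^3\eta_1}{\partial z_1^2\partial u_l},\dots,\frac{\partial^3\eta_n}{\partial z_n^2\partial u_l}\Big)^{\!\top} \tag{3}
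$$

*span $\mathbb R^{2n}$ as $l$ and $\mathbf u$ vary.*

*Then the latent variables are identified given the context if and only if the estimate is lag invariant.*

Chen et al. ask for $2n$ values of $u_l$ that give linearly independent vectors. This implies our spanning condition, whether it is required for one $l$, for every $l$, or with the indices pooled.

The proof is in Appendix A1.1. Its idea is to read Eq. (3) as the list of first and second derivatives of the *score* $\partial\eta/\partial u_l$. Sufficiency then says that a linear combination of scores can have any prescribed gradient and diagonal Hessian at a point. We prescribe those of a single square.

### 3.2. The Role of Lag Invariance

**Proposition 1 (Sources of Lag Invariance).** *Under the assumptions of Theorem 1, the estimate is lag invariant in each of these cases:*

1. *at fixed $\mathbf z_t$, the Jacobian $\mathbf H$ does not depend on $\mathbf z_{t-r-1}$;*
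2. *$\mu=0$;*
3. *$r=0$.*

Case 1 is the premise that Chen et al. invoke in the last differentiation of their proof. Theorem 1 therefore contains the result that proof establishes. In cases 2 and 3, the three listed assumptions suffice. For all other lags they do not.

**Proposition 2 (Failure without Lag Invariance).** *For all $r\ge1$ and $\mu\ge1$, there are a process and an observationally equivalent estimate, with $C^\infty$ maps, that satisfy the three assumptions of Theorem 1 but for which $z_{1t}$ depends on both $\hat z_{1t}$ and $\hat z_{2t}$ in every context. Sufficiency holds even when only one coordinate $u_l$ is varied, for any choice of $l$.*

## 4. Conclusion

Identifiability under the sufficiency assumption reduces to the fact that the square of a linear form with two non-zero coefficients has a cross term. This removes the second-order calculation from the proof and weakens the smoothness required of the maps. The role of temporal context is captured exactly by lag invariance.

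## Impact Statement

This work is theoretical and concerns exact population distributions. When $r,\mu\ge1$, perfect reconstruction and conditionally independent estimates do not by themselves certify that the latent variables have been recovered. Appendix A1.4 gives a condition on the lags that restores the guarantee.

---

# Appendix

## A1. Identifiability Theory

### A1.1. Proof for Theorem 1

Call $G:\mathbb R^n\to\mathbb R$ *additive* if $G(\mathbf y)=\sum_iG_i(y_i)$. Equivalently,

$$
G(\mathbf y)-G(\mathbf 0)=\sum_i\big(G(y_i\mathbf e_i)-G(\mathbf 0)\big)\quad\text{for all }\mathbf y.
$$

Hence linear combinations and pointwise limits of additive functions are additive. A random vector with a positive continuous density has independent components exactly when its log-density is additive.

We begin with a routine check on the setup, which the original argument needs as well.

**Lemma A1 (Fixing the History).** *For every $\mathbf w$, the maps $\phi_{\mathbf w}$ and $\mathbf h_{\mathbf w}$ are inverse to each other. If $\mathbf z\sim p(\cdot\mid\mathbf w)$, then $\phi_{\mathbf w}(\mathbf z)$ has independent components.*

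*Proof.* The identity $\mathbf h_{\mathbf w}(\phi_{\mathbf w}(\mathbf z))=\mathbf z$ holds almost surely, hence everywhere by positivity and continuity. So $\phi_{\mathbf w}$ has an invertible Jacobian and an open image. This image is also the closed set $\{\mathbf y:\phi_{\mathbf w}(\mathbf h_{\mathbf w}(\mathbf y))=\mathbf y\}$, so it is $\mathbb R^n$.

The history is a function of the past of $\hat{\mathbf z}$, and it determines $\hat{\mathbf z}_{t-1:t-r-1}$. So the law of $\hat{\mathbf z}_t$ given $\mathbf w$ is its law given $\hat{\mathbf z}_{t-1:t-r-1}$. Its log-density $\log p(\mathbf h_{\mathbf w}(\mathbf y)\mid\mathbf w)+\log|\det\mathbf H|$ is therefore additive for almost every $\mathbf w$, and for every $\mathbf w$ by continuity. ∎

*Proof of Theorem 1.* Assume lag invariance. In Steps 1 and 2, fix $\mathbf w$ and write $\mathbf h=\mathbf h_{\mathbf w}$.

**Step 1: scores are additive in both coordinate systems.** Let $\mathbf z$ have log-density $\eta(\cdot,\mathbf u)$. By Lemma A1, $\phi_{\mathbf w_{\mathbf u}}(\mathbf z)$ has independent components. By lag invariance, so does $\phi_{\mathbf w}(\mathbf z)$. Thus

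$$
\eta(\mathbf h(\mathbf y),\mathbf u)+\log|\det\mathbf H(\mathbf y)|
$$

is additive in $\mathbf y$ for every $\mathbf u$. The determinant cancels in difference quotients with respect to $u_l$. So for every score $S=\partial_{u_l}\eta(\cdot,\mathbf u)$, the function $S\circ\mathbf h$ is additive. The score $S$ itself is additive because $\eta$ is.

**Step 2: one square.** Fix $\mathbf b\in\mathbb R^n$ and an index $k$, and put $\mathbf a=\mathbf h(\mathbf b)$. Each score has a diagonal Hessian, and $\mathbf v_l(\mathbf a,\mathbf u)$ lists its gradient and that diagonal at $\mathbf a$. By sufficiency and Taylor's theorem, some linear combination $F$ of scores and a constant satisfies

$$
F(\mathbf z)=(z_k-a_k)^2+o(\|\mathbf z-\mathbf a\|^2).
$$

Since $\mathbf h(\mathbf b+\delta\mathbf y)=\mathbf a+\delta\,\mathbf H(\mathbf b)\mathbf y+o(\delta)$, we get

$$
\lim_{\delta\to0}\frac{F(\mathbf h(\mathbf b+\delta\mathbf y))}{\delta^2}=\Big(\sum_iH_{ki}(\mathbf b)\,y_i\Big)^2. \tag{A1}
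$$

By Step 1, the left side is a limit of additive functions of $\mathbf y$. So the square has no cross term, and row $k$ of $\mathbf H(\mathbf b)$ has at most one non-zero entry.

**Step 3: one permutation.** Since $\mathbf H$ is invertible, row $k$ has exactly one non-zero entry. The open sets $\{(\mathbf y,\mathbf w):H_{ki}\ne0\}$, for $i=1,\dots,n$, are therefore disjoint and cover a Euclidean space. By connectedness, one of them is the whole space. Call its index $\pi(k)$. Then $h_{\mathbf w,k}$ depends on $\mathbf y$ only through $y_{\pi(k)}$. As $\mathbf h_{\mathbf w}$ is bijective, $\pi$ is a permutation and these functions of one variable are bijections. This is Definition 1.

Conversely, if Definition 1 holds, then $\mathbf h_{\mathbf w}$ and $\mathbf h_{\mathbf w_{\mathbf u}}$ share the permutation $\pi$. So $R=\mathbf h_{\mathbf w_{\mathbf u}}^{-1}\circ\mathbf h_{\mathbf w}$ is component-wise, and $\phi_{\mathbf w_{\mathbf u}}=R\circ\phi_{\mathbf w}$. ∎

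Step 3 also shows that allowing $\pi$ to depend on the context would not weaken Definition 1.

### A1.2. Proof for Proposition 1

1. The Jacobian of $\phi_{\mathbf w}$ at $\mathbf z_t$ is $\mathbf H^{-1}$. By hypothesis, $\phi_{\mathbf w_{\mathbf u}}$ and $\phi_{\mathbf w}$ have the same Jacobian everywhere. They differ by a translation, which is component-wise.
2. If $\mu=0$, then $\phi_{\mathbf w}(\mathbf z)=\hat{\mathbf m}(\mathbf g(\mathbf z,\mathbf z_{t-1:t-r}))$ does not involve $\mathbf z_{t-r-1}$.
3. If $r=0$, then $\hat{\mathbf g}(\phi_{\mathbf w}(\mathbf z))=\mathbf g(\mathbf z)$ almost surely, hence everywhere. The injective map $\mathbf h_{\mathbf w}$ factors through $\hat{\mathbf g}$, so $\hat{\mathbf g}$ is injective. Hence $\phi_{\mathbf w}$ does not depend on $\mathbf w$. ∎

### A1.3. Proof for Proposition 2

We let the context reveal the conditional variances, so that an encoder can whiten two Gaussian coordinates and rotate them. It suffices to treat $\mu=1$, since further arguments of $\mathbf m$ and $\hat{\mathbf m}$ can be ignored.

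**The process.** Let $n=4$ and $N=(\mathbf e_3-\mathbf e_4)(1,1,1,1)$, so that $N^2=0$. Put

$$
\boldsymbol\xi_t=\mathbf z_t+N\mathbf z_{t-1},\qquad s_t=\xi_{3,t-r}=z_{3,t-r}+\sum_{l=1}^4z_{l,t-r-1}.
$$

For $k=1,\dots,4$, let $\beta_k(s)=2+\cos ks$ and $\nu_k(s)=\sin(ks)/\beta_k(s)$. Start from $r+1$ independent standard Gaussian vectors, and define

$$
z_{kt}=\nu_k(s_t)+\frac{\epsilon_{kt}}{\sqrt{\beta_k(s_t)}},\qquad \mathbf x_t=(\boldsymbol\xi_t,\ \xi_{3,t-r+1})\in\mathbb R^5,
$$

with independent standard Gaussian noise. The latent densities are smooth and positive. The observation $\mathbf x_t$ is linear in $\mathbf z_{t:t-r}$, and $\mathbf z_t=\boldsymbol\xi_t-N\boldsymbol\xi_{t-1}$ is linear in $\mathbf x_{t:t-1}$. So Eq. (1) holds.

**Sufficiency.** With $s=s_t$, we have $\eta_k=z_k\sin ks-\tfrac12\beta_k(s)z_k^2$ plus a function of $s$. Also $\partial s/\partial u_l=1$ for every $l$. The entries of $\mathbf v_l$ are therefore

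$$
k\cos ks+kz_k\sin ks\quad\text{and}\quad k\sin ks,\qquad k=1,\dots,4.
$$

For each $\mathbf z$, these eight functions of $s$ are linearly independent. So some eight values of $s$ give linearly independent vectors. Varying any single $u_l$ reaches all of these values.

**The estimate.** Define the invertible matrix $B(s)$ by

$$
B(s)\boldsymbol\xi=\Big(\sqrt{\beta_1(s)}\,\xi_1+\sqrt{\beta_2(s)}\,\xi_2,\ \ \sqrt{\beta_1(s)}\,\xi_1-\sqrt{\beta_2(s)}\,\xi_2,\ \ \xi_3,\ \ \xi_4\Big),
$$

and set $\hat{\mathbf z}_t=B(s_t)\boldsymbol\xi_t$. Since $s_t=x_{5,t-1}$, this is a smooth function of $\mathbf x_{t:t-1}$. Since also $s_t=\hat z_{3,t-r}$, we have

$$
\mathbf x_t=\big(B(\hat z_{3,t-r})^{-1}\hat{\mathbf z}_t,\ \hat z_{3,t-r+1}\big).
$$

So Eq. (2) holds. Using $N\mathbf z_{t-1}=N\boldsymbol\xi_{t-1}$, we obtain the transition

$$
\hat{\mathbf z}_t=B(s_t)\big(\boldsymbol\nu(s_t)+NB(s_{t-1})^{-1}\hat{\mathbf z}_{t-1}\big)+\Big(\epsilon_{1t}+\epsilon_{2t},\ \epsilon_{1t}-\epsilon_{2t},\ \frac{\epsilon_{3t}}{\sqrt{\beta_3(s_t)}},\ \frac{\epsilon_{4t}}{\sqrt{\beta_4(s_t)}}\Big).
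$$

Both $s_t$ and $s_{t-1}$ are entries of $\hat{\mathbf z}_{t-1:t-r-1}$. The four variables $\epsilon_{1t}\pm\epsilon_{2t},\epsilon_{3t},\epsilon_{4t}$ are independent of each other and of the past. The estimate is thus a model of the form (1), and it satisfies conditional independence. Nevertheless, in every context,

$$
z_{1t}=\frac{\hat z_{1t}+\hat z_{2t}}{2\sqrt{\beta_1(x_{5,t-1})}}. \qquad ∎
$$

### A1.4. Extension to Multiple Lags

Suppose both models have transition lag $\tau\ge r+1$. Take $\mathbf w=\mathbf z_{t-1:t-\mu-r-\tau}$ and $\mathbf u=\mathbf z_{t-\tau}$, and hold $\mathbf z_{t-1:t-\tau+1}$ fixed in the sufficiency assumption. Appendix A1.1 then applies unchanged.

The map $\phi_{\mathbf w}$ involves only $\mathbf z_{t-1:t-\mu-r}$. Hence, if $\tau>\mu+r$, lag invariance is automatic and the three assumptions alone give identifiability.

## A2. Related Work

### A2.1. Cross-Derivative Proofs in ICA

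Lin (1997) and Theis (2004) study separation through the diagonal Hessian of a log-density. Hyvärinen et al. (2019) use a $2n$-dimensional variability condition, and Yao et al. (2022) and Chen et al. (2024) adapt their calculation to temporal processes. The recent framework of Yi et al. (2026) also concludes its treatment of nonlinear ICA with that rank argument.

Our Step 1 is the standard cancellation of the determinant from this literature. Our Step 2 uses the same rank condition in dual form. Earlier proofs use it to eliminate $2n$ unknowns, whereas we use it to select one function, so the second derivatives of $\mathbf h$ never appear.

### A2.2. Hessians at Critical Points

It is classical that a Hessian transforms as a quadratic form at a critical point. The closest use we know is by Montagna (2025), who evaluates log-likelihood differences at the mean of Gaussian sources. An eigenvalue argument then identifies the Jacobian at that one point. In our proof, sufficiency places a critical point at any chosen location and gives it a Hessian of rank one. We have not seen this choice, or the limit (A1), in earlier identifiability proofs.

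### A2.3. Global Permutations and Gaussian Ambiguities

The connectedness argument in Step 3 is known: see Lachapelle et al. (2023) and Lemmas 1 and 2 of Chen et al. (2024). Whitening and rotating Gaussian noise is also a familiar ambiguity, used in Proposition 1 of Yao et al. (2022). Sufficiency fails in their example. Our Proposition 2 shows that access to the context can bring this ambiguity back even when sufficiency holds.
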